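# Sketching Known Classes in Online Label Shift: A Bit–Regret Trade-off and a Littlestone Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—To handle a new class in an unlabeled stream with label shift, Qian et al. keep a sketch of the labeled offline data. We ask how many bits such a sketch must contain. We consider one new class, countable feature spaces, and known classes with anchors. The learner has a public random seed, knows a bound on the label drift, and may store the unlabeled stream. For losses in the unit ball of the reproducing kernel Hilbert space of a bounded kernel, a sketch of $b$ bits adds $O(T\log T/\sqrt b)$ to the dynamic regret over $T$ rounds, whatever the dimension or precision of the features. An example with the Gaussian kernel forces regret $T/(18\sqrt b)$ for every encoding. For the 0-1 loss with one known class, we prove a dichotomy. If the model class has finite Littlestone dimension, the added regret is $\widetilde O(T/\sqrt b)$. Otherwise no finite sketch brings the worst-case regret below $T/4$, even on a stationary stream with known class priors. The upper bounds store only fingerprints and rebuild the known classes from the unlabeled stream. They are not computationally efficient.**

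***Index Terms*—Online label shift, new class, sketching, lower bound, Littlestone dimension.**

## I. Introduction

A deployed classifier often meets data whose class proportions drift and which contain a class absent from training. Labels are rarely available at that stage. The new class can then be learned only by subtracting the known classes from the unlabeled data, so some record of the known classes has to be kept. That record is made before anything is known about the new class.

Qian et al. [1] study this problem, called new class in online label shift (N-OLS). Their record consists of $m$ points per class, chosen by kernel herding. Their Theorem 2 assigns it an error of $O(1/m)$ per round, and the proof assumes that the losses have bounded norm in a reproducing kernel Hilbert space (RKHS).

To see how far this can be improved, we allow arbitrary encodings and count bits. This differs from ordinary data summarization in one respect: *the stream itself contains fresh samples of the known classes*. The sketch need not describe a known class. It only has to let the learner recognize which unlabeled points represent it.

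Under the assumptions of Section III, we obtain three results.

- **Kernel losses.** A sketch of $b$ bits adds $O(T\log T/\sqrt b)$ to the regret, with no dependence on the feature space. For the Gaussian kernel on an unbounded planar domain, $\Omega(T/\sqrt b)$ is unavoidable (Theorem 1).
- **Finite Littlestone dimension.** For the 0-1 loss over any such class, the added regret is $\widetilde O(T/\sqrt b)$, even when a single data point has no bounded description (Theorem 2).
- **Infinite Littlestone dimension.** With one known class, every finite sketch has worst-case regret at least $T/4$ (Theorem 3). This applies to thresholds on the integers.

Thus finite VC dimension is enough when a sketch is measured in exact points, but the Littlestone dimension decides the matter when it is measured in bits. This happens although the samples are independent and no adversary reacts to the learner.

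*Organization:* Section II reviews earlier work and Section III sets up the problem. Section IV describes the learner. Section V states and proves the results, and Section VI concludes.

## II. Related Work

### A. Label Shift and New Classes

*Online Label Shift:* Wu et al. [2] introduced the online problem with a fixed label set. Bai et al. [3] obtained dynamic regret of order $V_T^{1/3}T^{2/3}$, where $V_T$ is the variation of the class priors. Baby et al. [4] proved a matching lower bound. These works do not limit what is kept from the offline stage.

*New Classes:* Garg et al. [5] studied identifiability under label shift with one new class. Estimating a class proportion by an infimum of ratios goes back to Blanchard et al. [6], and Scott [7] gave rates under an anchor condition. We use this estimator together with the risk rewriting of [1].

### B. Sketching and Stability

*Sketches:* The $O(1/m)$ rate for herding [8] rests on a condition that Bach et al. [9] showed to fail in infinite dimension. Phillips and Tai [10] gave nearly matching bounds on the number of points in kernel coresets. Memory and communication lower bounds for supervised learning appear in [11], [12]. Coding for a decoder with side information originates with Wyner and Ziv [13]. Correlated sampling [14] transmits a sample cheaply to a receiver who knows a dominating distribution exactly.

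*Littlestone Dimension:* This dimension characterizes mistake-bounded learning [15] and private learning [16], [17]. A private learner that can consult public unlabeled data needs only finite VC dimension [18].

### C. Comparison With Previous Works

Coreset bounds count points, whose cost in bits grows with dimension and precision. Our upper bounds have no such cost. Our lower bounds cover every encoding, concern excess risk, and allow for the information in the stream. Unlike the receiver in [14], our learner has only samples. Unlike in [18], the unlabeled data arrive after the labeled data have been summarized, and Theorem 3 shows that this order matters. To our knowledge, neither the trade-off nor the dichotomy was known.

Several tools are borrowed. Lemma 2 uses the universal quantizer of Boufounos [19]. Lemma 3 is a version of the irreducibility argument of Ghazi et al. [20]; see also Lyu [21]. Lemma 4 adapts the generator–discriminator scheme of Bousquet et al. [22], with experts in the style of [23]. The use of Ramsey's theorem on thresholds follows Alon et al. [16]. Lemma 5 is a finite form of the stability of Hilbert space [24], proved by the Hilbert-matrix argument of [25].

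## III. Problem Formulation

The feature space $\mathcal X$ is countable, for example $\mathbb Q^d$. Classes $1,\dots,K$ are known and class $K+1$ is new. Class $k$ has a fixed distribution $P_k$, and we write $Pf=\mathbb E_{x\sim P}f(x)$.

The horizon is $T\ge3$. The class priors $\pi_1,\dots,\pi_T$ are fixed in advance and satisfy $\sum_{t\ge2}\|\pi_t-\pi_{t-1}\|_1\le V\le 2T$. The pairs $(x_t,y_t)$ are independent, with $y_t\sim\pi_t$ and $x_t\sim P_{y_t}$. Thus $x_t$ has law $D_t=\sum_k\pi_{t,k}P_k$.

The protocol has two stages. They share a random seed $\omega$ that is independent of all data.

- *Offline Sketching:* An encoder receives labeled samples of the known classes and outputs $b\ge1$ bits. Our upper bounds use at most $\min\{b,T\}$ samples per class. Our lower bounds allow the encoder to know $P_1,\dots,P_K$ exactly.
- *Online Adaptation:* At round $t$, the learner chooses a model $w_t\in\mathcal W$ from the sketch, the seed, and $x_1,\dots,x_{t-1}$. Its computation and its storage of unlabeled data are unrestricted.

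Let $\ell_{w,y}(x)$ be the loss of model $w$ on $(x,y)$. The risk and the dynamic regret are
$$R_t(w)=\sum_{k=1}^{K+1}\pi_{t,k}P_k\ell_{w,k},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big(R_t(w_t)-\inf_{w\in\mathcal W}R_t(w)\Big).$$

All losses $\ell_{w,y}$ belong to a class $\mathcal F$ of functions from $\mathcal X$ to $[-1,1]$. We study two settings.

- *Kernel setting:* $\mathcal F$ is the unit ball of the RKHS of a kernel $\mathsf k$ with $\mathsf k(x,x)\le1$. Up to scaling, this is the assumption used for sketching in [1].
- *Classification setting:* $\mathcal W$ is a class of classifiers and the loss is 0-1. The class $\mathcal F$ consists of the sets $\{x:w(x)=y\}$ and their complements. Sets are identified with their indicators.

To make the priors identifiable, we assume *anchors*: for every $k\le K$ there is an unknown nonnegative $a_k\in\mathcal F$ with $P_ka_k\ge\gamma$ and $P_ja_k=0$ for all $j\ne k$. The parameters $T$, $V$ and $\gamma\in(0,1]$ are known.

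The *Littlestone dimension* $\dim\mathcal V$ of a class of binary functions is the largest depth of a complete binary tree, with points at its internal nodes, in which every root-to-leaf labeling is realized by a member of $\mathcal V$. We set $\dim\emptyset=-1$. In the classification setting, a set $Z\subseteq\mathcal X$ can be viewed as a class of functions on $\mathcal F$. We denote its dimension by $\dim^*Z$ and put
$$\lambda=\max\{1,\dim\mathcal F,\dim^*\mathcal X\}.$$

We use the following theorem of Shelah and Hodges; see [16, Theorem 3].

*Fact 1:* A class has infinite Littlestone dimension if and only if, for every $n$, it has members $f_1,\dots,f_n$ and there are points $p_1,\dots,p_n$ such that $f_j(p_i)=1$ exactly when $i\le j$.

This condition is symmetric in points and functions, and it holds for a finite union of classes only if it holds for one of them. Hence, for $K=1$, $\lambda$ is finite exactly when $\mathcal W$ has finite Littlestone dimension.

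## IV. Proposed Approach

For maps $F,F':\mathcal F\to\mathbb R$, including distributions, let $\|F-F'\|=\sup_{f\in\mathcal F}|F(f)-F'(f)|$. Let $P_z$ be the empirical distribution of $z\in\mathcal X^n$. If the entries of $z$ are independent with average law $\bar P$, then
$$\mathbb E\|P_z-\bar P\|\le\sqrt{\kappa/n}.\tag{1}$$
In the kernel setting this holds with $\kappa=1$, by computing the variance of the mean embedding. In the classification setting it holds with $\kappa=C\lambda$, by the standard VC bound, since the VC dimension is at most $\lambda$. Throughout, $C\ge1$ denotes an absolute constant that may change between occurrences.

### A. Fingerprints of the Offline Data

Put $\rho_n=2(\sqrt\kappa+2\sqrt{\ln T})/\sqrt n$.

*Definition 1:* Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-fingerprint scheme* has two parts for each $n\le T$. The first maps $z\in\mathcal X^n$ and $\omega$ to a string of fixed length at most $\beta n$. The second is a verifier. It reads this string, $\omega$, and a tuple $z'\in\mathcal X^n$, and it either rejects or returns a map $F:\mathcal F\to[-1,1]$. For all fixed $z,z'$, the following hold with probability at least $1-T^{-n-2}$:

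- (V1) If $\|P_z-P_{z'}\|\le\rho_n$, the verifier does not reject.
- (V2) If the verifier returns $F$, then $\|F-P_z\|\le\alpha\rho_n$.

Let $n_*$ be the largest power of two not exceeding $\min\{T,b/(2K\beta)\}$. For every known class and every *level* $n=1,2,4,\dots,n_*$, the encoder stores the fingerprint of the first $n$ offline samples of that class. This takes at most $2K\beta n_*\le b$ bits.

### B. Risk Estimator From Recovered Classes

At round $t$, the learner runs each level-$n$ verifier on every length-$n$ subsequence of $x_1,\dots,x_{t-1}$. For class $k$, it takes the highest level $n$ at which some map is returned, and calls one such map $F_k$. The class is *active* if such a level exists and $(\alpha+1)\rho_n\le\gamma/2$.

Let $\widehat D_t$ be the empirical distribution of the last $\min\{L,t-1\}$ points. Here $L=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, with $L=T$ if $V=0$. For an active class, set
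$$\widehat\pi_{t,k}=\inf\Big\{\frac{\widehat D_ta}{F_k(a)}:\ a\in\mathcal F,\ a\ge0,\ F_k(a)\ge\frac\gamma2\Big\},\tag{2}$$
or $0$ if there is no such $a$. The risk can be rewritten as
$$R_t(w)=D_t\ell_{w,K+1}+\sum_{k\le K}\pi_{t,k}\big(P_k\ell_{w,k}-P_k\ell_{w,K+1}\big),$$
so we estimate it by
$$\widehat R_t(w)=\widehat D_t\ell_{w,K+1}+\sum_{k\text{ active}}\widehat\pi_{t,k}\big(F_k(\ell_{w,k})-F_k(\ell_{w,K+1})\big).\tag{3}$$

**Algorithm 1: Learning From Fingerprints.**

1. Offline, store the fingerprints of all known classes at all levels.
2. At round $1$, output any model.
3. At round $t\ge2$, recover the maps $F_k$, compute (2) and (3), and output a model that minimizes $\widehat R_t$ to within $1/T$.

## V. Theoretical Results

### A. Theoretical Analysis

All results are under the assumptions of Section III.

*Theorem 1 (Kernel Losses):*

(a) In the kernel setting, Algorithm 1 with a suitable fingerprint scheme uses at most $b$ bits and satisfies
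$$\mathbb E[\mathrm{Reg}_T]\le\frac C\gamma\Big(T\ln T\sqrt{K/b}+KV^{1/3}T^{2/3}+K\sqrt{T\ln T}\Big).$$

(b) Let $K=1$, $\mathcal X=\mathbb Z^2$ and $\mathsf k(x,x')=e^{-\|x-x'\|_2^2/2}$. For every $b$ there is a convex model class, with losses in $\mathcal F$ that are linear in the model, for which the following holds. Every $b$-bit encoder and every learner have an instance with $\gamma=1/5$ and known constant priors on which
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{T}{18\sqrt b}.$$

For $K=1$, $\gamma=1/5$ and $b\le\min\{T,(T/V)^{2/3}\}$, the two bounds agree to within a factor $O(\ln T)$.

*Remark 1:* A sketch of $m$ points with $p$ bits each has worst-case excess risk at least $1/(18\sqrt{mp})$ per round. So when $p=o(m)$, the RKHS norm bound alone cannot give the $O(1/m)$ error of [1], however the points are chosen. The support of our example grows with $b$, and we make no such claim for a fixed bounded domain in fixed dimension. In the other direction, part (a) attains the $m^{-1/2}$ accuracy of $m$ random exact points with $O(m\ln^2T)$ bits per class.

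*Theorem 2 (Finite Littlestone Dimension):* In the classification setting with $\lambda<\infty$, Algorithm 1 with a suitable fingerprint scheme uses at most $b$ bits and satisfies
$$\mathbb E[\mathrm{Reg}_T]\le\frac C\gamma\Big((\lambda\ln T)^{3/2}\big(T\sqrt{K/b}+K\sqrt T\big)+K\sqrt\lambda\,V^{1/3}T^{2/3}\Big).$$

*Theorem 3 (Infinite Littlestone Dimension):* In the classification setting, let $K=1$ and let $\mathcal W$ have infinite Littlestone dimension. Fix any $T$, $b$ and $\eta>0$. Every $b$-bit encoder and every learner have an instance with $\gamma=1$ and $\pi_t\equiv(1/2,1/2)$ on which
$$\mathbb E[\mathrm{Reg}_T]\ge(1/4-\eta)T.$$
This holds even if the learner may output classifiers outside $\mathcal W$.

Together, Theorems 2 and 3 give the dichotomy.

*Corollary 1:* In the classification setting with $K=1$, fixed $\gamma$, and $V=o(T)$, the following are equivalent.

1. $\mathcal W$ has finite Littlestone dimension.
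2. Worst-case expected regret $o(T)$ is achievable with $\lceil\ln^4T\rceil$ bits.
3. Worst-case expected regret $o(T)$ is achievable with some finite number $b(T)$ of bits.

For example, affine subspaces of $\mathbb Q^d$ satisfy these conditions and halfspaces do not.

*Remark 2:* In Theorem 3 it matters that the second class is new. Consider thresholds on $\mathbb N$ with the same known priors, and suppose the encoder knew both classes. It could store, in $O(\log T)$ bits, the mass that $D_t$ puts below a nearly optimal threshold. Since thresholds are nested, matching this mass empirically gives regret $O(\sqrt T)$. The proof of Theorem 3 uses Ramsey's theorem and needs a very large domain. It rules out bounds that are independent of precision, and gives no useful bound at ordinary machine precision.

*Remark 3:* On a finite domain with $|\mathcal X|\le2^p$, the seed can be included in the sketch by Newman's argument [26]. The upper bounds use $\omega$ only through an event that fails with probability at most $K/T$ for each fixed offline sample and stream. There are at most $2^{p(K+1)T}$ such inputs. By Hoeffding's inequality, some fixed table of $p(K+1)T^3$ seeds has failure rate at most $(K+1)/T$ on every input. A random index into this table costs $O(\log(pKT))$ bits.

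### B. Proof of Theorem 1

We first bound the regret of Algorithm 1 for an arbitrary fingerprint scheme. This bound also serves for Theorem 2.

*Lemma 1:* With an $(\alpha,\beta)$-fingerprint scheme, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le\frac C\gamma\Big(\alpha\sqrt{\kappa+\ln T}\,\big(T\sqrt{K\beta/b}+K\sqrt T\big)+K\sqrt\kappa\,V^{1/3}T^{2/3}\Big).$$

*Proof of Lemma 1:* The regret is at most $2T$, so we may assume $b\ge2K\beta$. Then $n_*$ is defined.

*Good Event:* Draw an i.i.d. sequence from each $P_k$ in advance, and let the stream use its terms in order. Fix a known class $k$ and a level $n$. Consider the first $n$ terms of this sequence and the first $n$ offline samples. By (1) and McDiarmid's inequality, each of the two empirical distributions is within $\rho_n/2$ of $P_k$, except with probability $T^{-2}$.

Given the data, the verifier is run on at most $T^n$ tuples. So (V1) and (V2) hold for all of them, except with probability $T^{-2}$. There are at most $T$ levels, so all these statements hold together with probability at least $1-3K/T$. The complement contributes at most $6K$ to the expected regret.

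*Error in One Round:* We work on the good event. Let $N_{t,k}$ count the rounds before $t$ with label $k$, and put
$$c_0=(\alpha+1)\rho_1,\qquad e_{t,k}=c_0\sqrt{\frac{2}{\min\{N_{t,k}+1,n_*\}}},\qquad \xi_t=\|\widehat D_t-D_t\|.$$
By (V1), a map is returned at every level up to $\min\{N_{t,k},n_*\}$. By (V2), a map returned at level $n$ is within $(\alpha+1)\rho_n=c_0/\sqrt n$ of $P_k$. Hence an active class satisfies $\|F_k-P_k\|\le\min\{e_{t,k},\gamma/2\}$, and an inactive class satisfies $e_{t,k}\ge\gamma/2$.

Let $k$ be active, and abbreviate $\pi=\pi_{t,k}$ and $e=e_{t,k}$. Every nonnegative $a\in\mathcal F$ satisfies
$$\widehat D_ta\ge\pi F_k(a)-\pi e-\xi_t.$$
The anchor $a_k$ is feasible in (2), and $\widehat D_ta_k\le\pi F_k(a_k)+\pi e+\xi_t$. Therefore $|\widehat\pi_{t,k}-\pi|\le2(\pi e+\xi_t)/\gamma$, and so
$$\|\widehat\pi_{t,k}F_k-\pi P_k\|\le3(\pi e+\xi_t)/\gamma.$$
For an inactive class, $\|\pi_{t,k}P_k\|\le\pi_{t,k}\le2\pi_{t,k}e_{t,k}/\gamma$. It follows that
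$$\sup_w|\widehat R_t(w)-R_t(w)|\le\xi_t+\frac6\gamma\sum_{k\le K}(\pi_{t,k}e_{t,k}+\xi_t).\tag{4}$$
The regret in round $t\ge2$ is at most twice the right side of (4), plus $1/T$.

*Summation:* The number $e_{t,k}$ depends only on earlier labels, so $\mathbb E[\pi_{t,k}e_{t,k}]=\mathbb E[\mathbb 1\{y_t=k\}e_{t,k}]$. Summing over the successive occurrences of each class gives
$$\mathbb E\sum_{t}\sum_{k\le K}\pi_{t,k}e_{t,k}\le\sqrt2\,c_0\big(T/\sqrt{n_*}+2\sqrt{KT}\big).$$
Here $1/\sqrt{n_*}\le\sqrt{2/T}+2\sqrt{K\beta/b}$ and $c_0\le C\alpha\sqrt{\kappa+\ln T}$.

Each increment of the priors affects at most $L$ windows. With (1), this gives
$$\sum_{t\ge2}\mathbb E\xi_t\le2\sqrt{\kappa T}+T\sqrt{\kappa/L}+LV\le C\sqrt\kappa\big(V^{1/3}T^{2/3}+\sqrt T\big).$$
Substituting both sums into (4) proves the lemma. □

*Lemma 2:* The kernel setting has a $(10,\,43\ln T)$-fingerprint scheme.

*Proof of Lemma 2:* Let $B=\lceil14(n+2)\ln T\rceil\le43n\ln T$. For $i\le B$, the seed supplies a centered Gaussian process $G_i$ on $\mathcal X$ with covariance $\mathsf k$, and a uniform $\zeta_i\in[0,2)$, all independent. The $i$th bit of the fingerprint of $z$ is
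$$\Big\lfloor\frac{P_zG_i}{10\rho_n}+\zeta_i\Big\rfloor\bmod2.$$
The verifier computes the same bits for $z'$. It returns $P_{z'}$ if at most $0.3B$ bits differ, and rejects otherwise.

Let $s=\|P_z-P_{z'}\|/(10\rho_n)$. The variable $P_zG_i-P_{z'}G_i$ is centered Gaussian with variance $\|P_z-P_{z'}\|^2$. So the bits differ independently, each with probability $\mathbb E\,\mathrm{dist}(sg,2\mathbb Z)$, where $g$ is standard normal.

If $s\le0.1$, this probability is at most $0.1$. If $s>1$, the expansion
$$\mathrm{dist}(y,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jy)}{j^2}$$
shows that it is at least $(1-e^{-\pi^2/2})/2>0.49$. By Hoeffding's inequality, (V1) or (V2) fails with probability at most $e^{-2(0.19)^2B}\le e^{-B/14}\le T^{-n-2}$. □

Lemmas 1 and 2 prove part (a).

*Lower Bound:* Let $N=9b$ and let $\phi$ be the feature map. For $i\le N$, put
$$p_i^\pm=(\pm3i,0),\qquad v_i=\phi(p_i^+)-\phi(p_i^-).$$
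In each row of the kernel matrix of these $2N$ points, the off-diagonal entries sum to at most $2\sum_{j\ge1}e^{-9j^2/2}<0.03$. Hence the Gram matrix $\Gamma$ of the $v_i$ has all its eigenvalues in $[1.9,2.1]$.

The models are $w_\theta=\sum_i\theta_iv_i/(2\sqrt N)$ for $\theta\in[-1,1]^N$, and they lie in the unit ball. The losses are $\ell_{w,1}=-w$ and $\ell_{w,2}=w$.

Let $o=(0,1)$. For $\sigma\in\{\pm1\}^N$, define
$$P_1=\frac12\delta_o+\frac1{2N}\sum_i\delta_{p_i^{\sigma_i}},\qquad P_2=\frac1N\sum_i\delta_{p_i^{-\sigma_i}},\qquad\pi_t\equiv\Big(\frac23,\frac13\Big).$$
The function $a(u_1,u_2)=u_2^2e^{-(u_1^2+u_2^2)/2}/\sqrt2$ is one of the standard orthonormal basis functions of the Gaussian RKHS on $\mathbb R^2$. It satisfies $P_1a>1/5$ and $P_2a=0$, so it is an anchor.

By symmetry $w_\theta(o)=0$, and therefore
$$R_t(w_\theta)=-\frac{\sigma^\top\Gamma\theta}{6N^{3/2}}.$$
The choice $\theta=\sigma$ gives $\sigma^\top\Gamma\theta\ge1.9N$.

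Now let $\sigma$ be uniformly random. The law $D_t$ does not depend on $\sigma$, so $\sigma$ is independent of the stream and the seed. Condition on both. The learner's parameter $\theta_t$ then takes at most $2^b$ values, each with $\|\Gamma\theta_t\|_2\le2.1\sqrt N$. The maximal inequality for Rademacher sums gives
$$\mathbb E[\sigma^\top\Gamma\theta_t]\le2.1\sqrt N\sqrt{2b\ln2}<0.9N.$$
Every round thus has expected regret at least $1/(6\sqrt N)=1/(18\sqrt b)$. Some $\sigma$ attains at least the average total regret, which proves part (b). □

### C. Proof of Theorem 2

The norm $\|\cdot\|$ is no longer Euclidean, so Lemma 2 does not apply. We instead construct an approximation of $P_z$ that appears *exactly* in a short list computed from any nearby $z'$. An ordinary hash then identifies it. All arbitrary choices below are fixed in advance and shared by the encoder and the verifier.

For nonempty $\mathcal V\subseteq\mathcal F$ and a point $x$, at most one of the two classes $\{f\in\mathcal V:f(x)=y\}$ has dimension $\dim\mathcal V$. Otherwise two trees could be joined under $x$ to form a deeper one. Let $s_{\mathcal V}(x)=1$ if the class with $y=1$ has this dimension, and $s_{\mathcal V}(x)=0$ otherwise. Then
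$$\dim\{f\in\mathcal V:f(x)\ne s_{\mathcal V}(x)\}<\dim\mathcal V.\tag{5}$$

*Lemma 3 (Stable Selection):* Let $q\ge1$ be an integer. One can assign to each $\mathcal V\subseteq\mathcal F$ a collection $\mathrm{List}(\mathcal V)$ of at most $(\lambda+1)\big((\lambda+1)^\lambda q+1\big)^\lambda$ subsets of $\mathcal X$ with the following property. For every chain $\emptyset\ne\mathcal V_0\subseteq\dots\subseteq\mathcal V_{\lambda+1}\subseteq\mathcal F$, there are $j\le\lambda$ and $g\subseteq\mathcal X$ such that:

- (i) on every set of at most $q$ points, $g$ agrees with some member of $\mathcal V_j$;
- (ii) $g\in\mathrm{List}(\mathcal V)$ whenever $\mathcal V_j\subseteq\mathcal V\subseteq\mathcal V_{j+1}$.

*Proof of Lemma 3:* Write $\mathcal V[g,S]=\{f\in\mathcal V:f=g\text{ on }S\}$ and $q_j=(\lambda+1)^{\lambda+1-j}q$.

For nonempty $\mathcal V$ and $1\le i\le\lambda+1$, build the $i$th tree of $\mathcal V$ as follows. Its root is $\mathcal V$. A node $\mathcal U$ is a leaf unless some $S$ with $|S|\le q_i$ has $\dim\mathcal U[s_{\mathcal U},S]<\dim\mathcal U$. In that case fix one such $S$. The children of $\mathcal U$ are the nonempty classes among
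$$\mathcal U[s_{\mathcal U},S]\qquad\text{and}\qquad\{f\in\mathcal U:f(x)\ne s_{\mathcal U}(x)\},\quad x\in S.$$
These classes cover $\mathcal U$. By (5), each has smaller dimension than $\mathcal U$. So the tree has depth at most $\lambda$ and at most $(q_i+1)^\lambda$ leaves. Let $\mathrm{List}(\mathcal V)$ consist of $s_{\mathcal U}$ for all leaves $\mathcal U$ of all these trees, and let $\mathrm{List}(\emptyset)=\emptyset$.

Given a chain, define
$$\nu_j=\max_{g\subseteq\mathcal X}\ \min_{|S|\le q_j}\dim\mathcal V_j[g,S].$$
These $\lambda+2$ integers are nondecreasing and at most $\lambda$. Taking $g\in\mathcal V_0$ shows that $\nu_0\ge0$. Hence $\nu_j=\nu_{j+1}=:\nu$ for some $j\le\lambda$. Let $g$ attain the maximum defining $\nu_j$. Since $\nu\ge0$ and $q_j\ge q$, property (i) holds.

For (ii), descend the $(j+1)$th tree of $\mathcal V$, always imposing constraints that $g$ satisfies. Each class reached has the form $\mathcal V[g,S']$ with $|S'|\le\lambda q_{j+1}\le q_j-1$. It contains $\mathcal V_j[g,S']$, so it is nonempty. The descent therefore ends at a leaf $\mathcal U=\mathcal V[g,S']$.

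Since $\mathcal U$ is a leaf and $\mathcal U\subseteq\mathcal V_{j+1}$,
$$\dim\mathcal U=\min_{|S|\le q_{j+1}}\dim\mathcal U[s_{\mathcal U},S]\le\nu_{j+1}=\nu.$$
For every $x$, the class $\{f\in\mathcal U:f(x)=g(x)\}$ contains $\mathcal V_j[g,S'\cup\{x\}]$, so its dimension is at least $\nu$. By (5), $g(x)=s_{\mathcal U}(x)$. Thus $g=s_{\mathcal U}\in\mathrm{List}(\mathcal V)$. □

*Lemma 4 (Reproducible Summary):* Let $\rho>0$ and $\varepsilon=2(\lambda+1)\rho\le1$. One can assign to each $z\in\mathcal X^n$ a map $F_z:\mathcal F\to[0,1]$ and a list $\mathcal L(z)$ of such maps so that:

- (i) $\|F_z-P_z\|\le2\varepsilon$;
- (ii) $F_z\in\mathcal L(z')$ whenever $\|P_z-P_{z'}\|\le\rho$;
- (iii) $\ln|\mathcal L(z)|\le C\lambda\rho^{-2}\ln(1/\rho)\ln(n/\rho)$.

*Proof of Lemma 4:* Note that $\rho\le1/4$ and $\lambda\rho\le1/2$. Let $r=\lceil4\ln(1/\rho)/(\lambda\rho^2)\rceil$. Then $r\ge1/\rho$ and $r+1\le\rho^{-5}$, so $\ln(r+1)\le\frac54\lambda\rho^2r$. It follows that
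$$\lambda+\sqrt{r\lambda\ln(r+1)/2}\le2\lambda\rho r<\varepsilon r.\tag{6}$$

*A Forecaster:* Let $g_1,\dots,g_r$ be arbitrary subsets of $\mathcal X$, revealed in order. There is one expert for each $I\subseteq\{1,\dots,r\}$ with $|I|\le\lambda$. The number of experts is $E\le(r+1)^\lambda$.

At step $i$, expert $I$ has the region $Z_{I,i}=\bigcap_{l\in I,\,l<i}g_l$, where an empty intersection is $\mathcal X$. Its vote on a set $g$ is
$$h_{I,i}(g)=\mathbb 1\big\{Z_{I,i}\ne\emptyset\ \text{ and }\ \dim^*(Z_{I,i}\cap g)=\dim^*Z_{I,i}\big\}.$$
Let $H_i(g)$ be the weighted average of these votes, with weights proportional to
$$\exp\Big(\sqrt{8\ln E/r}\,\sum_{l<i}h_{I,l}(g_l)\Big).$$
The map $H_i$ depends only on $g_1,\dots,g_{i-1}$. The exponential weights bound [27, Theorem 2.2] states that
$$\sum_{i\le r}H_i(g_i)\ge\max_I\sum_{i\le r}h_{I,i}(g_i)-\sqrt{r\ln E/2}.$$

Given a point $x$, build $I$ step by step, adding $i$ whenever $x\in g_i$ and the current vote on $g_i$ is $0$. The region always contains $x$, and its dimension drops with each addition. So $|I|\le\lambda$, and this expert's total vote is at least $\sum_ig_i(x)-\lambda$. Averaging over $x\sim P_z$ and using (6) gives
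$$\sum_{i\le r}\big(P_zg_i-H_i(g_i)\big)<\varepsilon r.\tag{7}$$

*The Summary:* Given $z$, we choose the sets $g_i$ recursively. At step $i$, let
$$\mathcal V_j=\{f\in\mathcal F:P_zf-H_i(f)\ge2\varepsilon-2j\rho\},\qquad0\le j\le\lambda+1.$$
If $\mathcal V_0$ is empty, stop and let $F_z$ be the restriction of $H_i$ to $\mathcal F$. Otherwise apply Lemma 3 with $q=n+2^\lambda E$ to obtain an index $j_i$ and a set $g_i$.

The set $g_i$ need not belong to $\mathcal F$, but we claim that $H_i$ underestimates it by at least $\varepsilon$. For each expert that votes $1$ on $g_i$, choose at most $2^\lambda$ points of $Z_{I,i}\cap g_i$ that witness its dimension. Let $S$ consist of all these points and the entries of $z$, so that $|S|\le q$. By Lemma 3(i), some $f\in\mathcal V_{j_i}$ agrees with $g_i$ on $S$. Then $P_zf=P_zg_i$, and every expert that votes $1$ on $g_i$ also votes $1$ on $f$. Hence
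$$P_zg_i-H_i(g_i)\ge P_zf-H_i(f)\ge\varepsilon.$$

By (7), the recursion must stop at some step $i\le r$. At that point $F_z(f)>P_zf-2\varepsilon$ for all $f\in\mathcal F$. By the argument for (5), no expert votes $1$ on both $f\in\mathcal F$ and its complement. Thus
$$F_z(f)\le1-F_z(\mathcal X\setminus f)<P_zf+2\varepsilon,$$
which proves (i).

*The List:* Given $z'$, we explore a tree of possible sequences. After a sequence $g_1,\dots,g_{i-1}$ with $i\le r$, add the restriction of $H_i$ to $\mathcal L(z')$. If $i<r$, form the classes
$$\mathcal V'_j=\{f\in\mathcal F:P_{z'}f-H_i(f)\ge2\varepsilon-(2j+1)\rho\},\qquad0\le j\le\lambda,$$
and branch over all $g_i\in\bigcup_j\mathrm{List}(\mathcal V'_j)$.

Suppose $\|P_z-P_{z'}\|\le\rho$. Along the sequence chosen for $z$, we have $\mathcal V_j\subseteq\mathcal V'_j\subseteq\mathcal V_{j+1}$ at every step. By Lemma 3(ii) and induction, that sequence is explored. This proves (ii).

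By Lemma 3, the logarithm of the branching factor is at most $C\lambda^2\ln(n/\rho)$. The depth is less than $r$, which proves (iii). □

We now build the fingerprint scheme, with $\alpha=4(\lambda+1)$. At a level with $2(\lambda+1)\rho_n>1$, nothing is stored and the verifier returns the zero map.

At any other level, apply Lemma 4 with $\rho=\rho_n$. The seed assigns independent uniform $B$-bit strings to the members of the countable set $\bigcup_z\mathcal L(z)$. The fingerprint of $z$ is the string assigned to $F_z$. The verifier returns a member of $\mathcal L(z')$ carrying that string, and rejects if there is none.

Lemma 4(ii) gives (V1). A map other than $F_z$ is returned with probability at most $|\mathcal L(z')|2^{-B}$. So Lemma 4(i) gives (V2) with
$$B=\Big\lceil\log_2\max_{z'}|\mathcal L(z')|+(n+2)\log_2T\Big\rceil.$$
Since $\rho_n\ge\sqrt{\lambda/n}$ and $n\le T$, Lemma 4(iii) yields $B\le Cn\ln^2T$. Lemma 1 with $\kappa=C\lambda$ and $\beta=C\ln^2T$ completes the proof of Theorem 2. □

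### D. Proof of Theorem 3

We place the known class and the new class on two ordered blocks of points, and show that the learner cannot tell which block is which. The main step is that inner products of bounded vectors cannot detect how two disjoint sets interleave.

*Lemma 5:* For all positive integers $d,n'$ and all $\Lambda,\tau>0$, there is an $n$ with the following property. Let vectors $v_B$ in a real Hilbert space be indexed by the $d$-subsets $B$ of $\{1,\dots,n\}$, with $\|v_B\|_2^2\le\Lambda$. Then there are a set $Y\subseteq\{1,\dots,n\}$ with $|Y|\ge n'$ and a number $g$ such that
$$|\langle v_B,v_{B'}\rangle-g|\le\tau\quad\text{for all disjoint $d$-subsets }B,B'\subseteq Y.$$

*Proof of Lemma 5:* Put $\delta=\tau/(3d^2+1)$, and choose $J\ge3$ with $\pi\Lambda/(\ln J-1)\le\delta$. The *pattern* of a disjoint pair $(B,B')$ is the set $S\subseteq\{1,\dots,2d\}$ of positions that $B$ occupies in the ordered union.

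Color each $2d$-set by the inner products of its splittings, one for each pattern, rounded to multiples of $\delta$. The number of colors is bounded independently of $n$. For large $n$, Ramsey's theorem gives a homogeneous set $Y$ with $|Y|\ge\max\{n',2d+J\}$. So there are numbers $g_S$ such that every disjoint pair in $Y$ with pattern $S$ has inner product within $\delta$ of $g_S$.

Suppose $i\in S$ and $i+1\notin S$, with $i<2d$, and let $S'$ be obtained by exchanging these two positions. Choose from $Y$, in increasing order, $i-1$ elements, then $y_1<\dots<y_J$, and then $2d-i-1$ more elements. Split the $2d-2$ outer elements into $B_0$ and $B'_0$ according to $S$. Put
$$\psi_j=v_{B_0\cup\{y_j\}},\qquad\psi'_l=v_{B'_0\cup\{y_l\}}.$$
Then $\langle\psi_j,\psi'_l\rangle$ is within $\delta$ of $g_S$ when $j<l$, and within $\delta$ of $g_{S'}$ when $j>l$.

Hilbert's inequality says that the matrix with zero diagonal and off-diagonal entries $1/(l-j)$ has operator norm at most $\pi$. Applying it in each coordinate and using Cauchy–Schwarz gives
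$$\big(|g_S-g_{S'}|-2\delta\big)\sum_{j<l}\frac1{l-j}\le\Big|\sum_{j\ne l}\frac{\langle\psi_j,\psi'_l\rangle}{l-j}\Big|\le\pi J\Lambda.$$
The sum on the left is at least $J(\ln J-1)$. Hence $|g_S-g_{S'}|\le3\delta$.

Every pattern can be reached from $\{1,\dots,d\}$ by at most $d^2$ such exchanges. So $g=g_{\{1,\dots,d\}}$ has the required property. □

*Setup:* Choose $\tau\in(0,1)$ with $\tau+\sqrt{8\tau}\le\eta$, and put
$$\Lambda=2^b,\qquad M=\lceil2T^2\Lambda/\tau\rceil,\qquad r=\lceil1/\tau\rceil+1.$$
Take $n$ from Lemma 5 with $d=2T$ and $n'=rM$. By Fact 1, we can identify $n$ points of $\mathcal X$ with $1,\dots,n$ so that, for each $j$, some model labels the points up to $j$ as known and the later points as new.

Let $U_A$ denote the uniform distribution on $A$. For $M$-sets $A,A'$ with $\max A<\min A'$, consider two instances with equal priors:
$$\text{I}:\ (P_1,P_2)=(U_A,U_{A'}),\qquad\text{II}:\ (P_1,P_2)=(U_{A'},U_A).$$
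A threshold between the blocks, or its complement, is an anchor with $\gamma=1$. The optimal risk is $0$ in instance I. It is at most $1/2$ in instance II, since some model labels both blocks as known. The unlabeled stream has the same law in the two instances.

*Risk as an Inner Product:* For a $2T$-set $B$, generate a stream as follows. Put the lower half and the upper half of $B$ in independent random orders. At round $t$, a fair coin selects the $t$th element of one of the two halves.

Run the learner on this stream with sketch $c\in\{0,1\}^b$ and seed $\omega$, where $\omega$ includes all randomness of the encoder and the learner. Let $v_B(c,\omega)\in[0,1]$ be the expected fraction of rounds in which $w_t(x_t)$ disagrees with the labeling "lower half known, upper half new". Let $u_A(c,\omega)$ be the indicator that the encoder outputs $c$ on input $U_A$.

We regard these functions as vectors in $L^2$, with counting measure on $c$ and the law of $\omega$. Then $\|u_A\|_2=1$ and $\|v_B\|_2^2\le\Lambda$.

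Let $\bar v_{A,A'}$ be the average of $v_B$ over all unions $B$ of a $T$-subset of $A$ and a $T$-subset of $A'$. The true stream arises in the same way from $T$ draws with replacement from each block. A repeated draw has probability at most $T^2/M$. The expected average risk is therefore at least

- $\langle u_A,\bar v_{A,A'}\rangle-T^2/M$ in instance I, and
- $1-\langle u_{A'},\bar v_{A,A'}\rangle-T^2/M$ in instance II.

Adding these and subtracting the optimal risks gives
$$\frac{\mathbb E_{\rm I}[\mathrm{Reg}_T]+\mathbb E_{\rm II}[\mathrm{Reg}_T]}T\ge\frac12+\langle u_A-u_{A'},\bar v_{A,A'}\rangle-\tau.\tag{8}$$

*Choice of the Blocks:* Apply Lemma 5 to the vectors $v_B$, and take successive $M$-element blocks $A_1,\dots,A_r$ in $Y$. For $i<j$, write $\bar v_{ij}=\bar v_{A_i,A_j}$.

Draw $B$ and $B'$ independently for two pairs of blocks, which may coincide. Each of the $2T$ elements of $B$ lies in $B'$ with probability at most $T/M$. All inner products $\langle v_B,v_{B'}\rangle$ lie in $[0,\Lambda]$, so
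$$|\langle\bar v_{ij},\bar v_{i'j'}\rangle-g|\le\tau+2T^2\Lambda/M\le2\tau.$$
Expanding the square gives $\|\bar v_{ij}-\bar v_{12}\|_2^2\le8\tau$ for all $i<j$.

The $r$ numbers $\langle u_{A_i},\bar v_{12}\rangle$ lie in $[0,1]$. So two of them, with indices $i<j$, differ by at most $\tau$. For this pair,
$$\langle u_{A_i}-u_{A_j},\bar v_{ij}\rangle\ge-\tau-2\sqrt{8\tau}.$$
The right side of (8) is then at least $1/2-2\eta$. One of the two instances therefore has expected regret at least $(1/4-\eta)T$. □

## VI. Conclusion

We studied how many bits about the known classes are needed to learn one new class from an unlabeled stream, under an anchor condition. For kernel losses with one known class, the worst-case cost of a $b$-bit sketch is $T/\sqrt b$, up to a logarithmic factor. For binary classification, finite sketches permit sublinear regret exactly when the model class has finite Littlestone dimension.

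Our learner searches over subsequences of the stream. Whether the same trade-off can be reached in polynomial time, or with little online memory, is left open. So is the best rate in $b$ for an individual class of finite Littlestone dimension.
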